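# The Computational Threshold for Recovery in the Doubly Sparse Spiked Wigner Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly sparse spiked Wigner model of Dumitriu, Flynn and Wang, a spike of strength $\theta$ has about $np$ nonzero coordinates, and each matrix entry carries noise with probability $q$. For $\theta<1$ and $\sqrt{\log n/n}\ll p\ll1$, their polynomial-time recovery guarantee requires $1-q\gtrsim\log(np)/(np)$. We show that throughout this range of $p$ the computational transition occurs at $1-q\asymp1/n$, and we locate it exactly. For Gaussian noise, any finitely supported prior and $n(1-q)\to c$, we give an explicit threshold $\theta_*(c)$. Above it, an algorithm running in time $n^{2+o(1)}$ achieves strong recovery, and exact recovery if $p\log n\to0$. Below it, no polynomial of degree $\delta np^2$ has non-vanishing correlation with the spike, even if its coefficients are arbitrary functions of the noiseless entries. For Rademacher spikes and $0<c<\infty$, the threshold lies strictly between that of the linearized algorithm and the BBP threshold. For these spikes we also prove that $1-q\ge C/n$ suffices under any continuous noise law, with no moment assumptions.

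## 1 Introduction

### 1.1 Random Matrix Model

Dumitriu, Flynn and Wang [DFW1, DFW2] introduced the doubly sparse spiked Wigner model

$$X=\frac{\theta}{np}vv^T+\frac1{\sqrt{nq}}W\odot A. \tag{1.1}$$

Each coordinate of $v$ is nonzero with probability $p$, the matrix $W$ is Wigner noise, and $A$ is a symmetric Bernoulli$(q)$ mask. We call an entry *clean* if $A_{ij}=0$. When $q=1$ this is sparse PCA. In that case, for $n^{-1/2}\ll p\ll1$ and small constant $\theta$, exhaustive search recovers the spike, but recovery is believed to take time exponential in $np^2$.

### 1.2 Spectral and Thresholding Algorithms

Three methods are known to apply to a Rademacher spike in this range of $p$.

**PCA.** The top eigenvector achieves weak recovery when $\theta>1$ and $nq\gg\log n$ [DFW1]. The value $\theta=1$ is the BBP threshold.

**Quadratic Thresholding.** Extending [DKWB], the authors of [DFW2] recover the spike for every $\theta>0$ when $q\gtrsim p\log n$. The running time is $n^{O(np^2\log n/q)}$.

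**Identical Search.** Clean entries can be recognized by their values. One nonzero clean entry certifies that a spike is present, so distinguishing is easy once $1-q\gg(np)^{-2}$. Walking along clean entries recovers the spike once they connect its support, which happens at $1-q\sim\log(np)/(np)$ [DFW2].

For $\theta<1$ and smaller values of $1-q$, these results give only superpolynomial recovery algorithms, and they give no computational lower bound. This leaves the following question.

> *How much of the noise must be absent for a sparse spike to be recovered efficiently?*

### 1.3 Message Passing and Low-Degree Lower Bounds

**Our Contribution.** We answer the question with an algorithm and a low-degree lower bound that agree in the constant. The critical scale is $1-q=c/n$. At this scale only a fraction $O(p)$ of the support touches a nonzero clean entry, and almost all such entries are isolated. Each one identifies two support vertices and the product of their values. These *pairs* carry the same order of information as all other vertices together, and the threshold comes from the feedback between the two groups. The results hold for every finitely supported prior; an extension to atomic priors was conjectured in [DFW2].

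**Related Algorithms.** Our iteration is a form of approximate message passing (AMP) [BM], analyzed through orthogonalized queries as in [SER, MWu]. Its exponential denoiser comes from work on hidden cliques and submatrices [DM, HWX]. Its final stage, repeated thresholding on fresh vertices, is in the spirit of [DGP]. Revealed vertices are known to help belief propagation find a hidden community [KACS].

**Related Lower Bounds.** Low-degree lower bounds for estimation originate in [ScW]. We use the dual certificate method of Sohn and Wein [SoW], who obtained the sharp threshold for the planted submatrix problem. The equivalence of AMP and polynomial estimators was proved for constant degree in [MWe], for growing degree by Li [Li], and for degree $o(n)$ by Fu, Jones, Sohn and Wein [FJSW]. We borrow from [Li] the idea of using an auxiliary Gaussian channel.

These theorems concern i.i.d. priors with noise in every entry. Here the law of $v$ given the clean entries combines dense pairs with a sparse hard-core measure, and we construct a certificate that handles both.

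### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and "w.h.p." for "with probability $1-o(1)$". Constants $C$ may change between lines. They may depend on previously fixed constants, but not on $n$. For a multi-index $\mu$, the Hermite polynomial $H_\mu$ is normalized so that $\mathbb EH_\mu(Z)^2=\mu!$ for standard Gaussian $Z$. Running times count operations on real numbers, including equality tests. The model parameters are known.

## 2 Model Setup

### 2.1 The Spike

**Assumption 1 (Atomic Prior).** We have $v=b\odot\tilde v$, where the $b_i\sim\mathrm{Ber}(p)$ and $\tilde v_i\sim\pi$ are all independent. The law $\pi$ is fixed, has second moment $1$, and has finite support $\mathcal A\subset\mathbb R\setminus\{0\}$.

Set $a_0=\min_{a\in\mathcal A}|a|$ and $L=\max_{a\in\mathcal A}|a|$. Inside expectations, $a$ and $a'$ are independent samples from $\pi$.

**Assumption 2 (Spike Sparsity).** We have $p\to0$ and $N:=np^2\gg\log n$.

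### 2.2 The Noise

**Assumption 3 (Masked Gaussian Noise).** The matrix $W$ is GOE, with variance $1$ off the diagonal and $2$ on it. The entries $A_{ij}$, $i\le j$, are i.i.d. $\mathrm{Ber}(q)$. The objects $v,W,A$ are independent, and $n(1-q)\to c\in[0,\infty]$.

### 2.3 The Model

We observe (1.1) with $\theta>0$ fixed. The *clean graph* $\mathcal G$ has an edge (or loop) $ij$ with label $v_iv_j$ whenever $A_{ij}=0$. Since $\mathcal A$ is finite, $\mathcal G$ can almost surely be read off $X$. Put

$$Y=\beta vv^T+W,\qquad\beta^2=\theta^2q/N. \tag{2.1}$$

Then $X$ is a function of $(\mathcal G,Y)$. Conversely, adding fresh Gaussian noise to the clean entries of $\sqrt{nq}\,X$ produces a copy of $Y$. So an algorithm may take $(\mathcal G,Y)$ as its input, with $W$ independent of $(v,\mathcal G)$.

### 2.4 The Tasks

**Recovery.** Let $\mathcal A_\pm=\{0\}\cup\mathcal A\cup(-\mathcal A)$. For $w\in\mathcal A_\pm^n$, let $d(w)$ be the Hamming distance from $w$ to $\{v,-v\}$. An algorithm *recovers the spike* if w.h.p. its output satisfies

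- $d(w)=o(np)$, which implies strong recovery, and
- $d(w)=0$, which is exact recovery, in the case $p\log n\to0$.

**Low-Degree Estimation.** A statistic $f$ has *vertex degree at most $D$* if

$$f=\sum_{I\subset[n],\ |I|\le D}f_I(X_{I\times I},\mathcal G)$$

for arbitrary square-integrable $f_I$. This is a variant of coordinate degree [Ku]. The class contains every polynomial in $X$ of degree at most $D/2$. It also permits unlimited computation on the entire clean graph.

## 3 Main Results

### 3.1 The Threshold

Take a label $\ell\in\mathcal A\cdot\mathcal A$, a vector $h\in\mathbb R^2$ and $s\ge0$. Let $m_s(\ell,h)\in\mathbb R^2$ be the mean of the law on $\{x\in\mathcal A^2:x_1x_2=\ell\}$ proportional to $\pi(x_1)\pi(x_2)e^{\langle h,x\rangle-s\|x\|^2/2}$. This is the posterior mean of $x\sim\pi\otimes\pi$ given $x_1x_2=\ell$ and $sx+\sqrt sZ=h$, where $Z\sim\mathsf N(0,I_2)$. Define

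$$\Phi(s)=\mathbb E\big[aa'e^{saa'}\big],\qquad G(s)=\tfrac12\mathbb E\big\|m_s\big(aa',\,s(a,a')+\sqrt sZ\big)\big\|^2,\qquad\Psi_c=\Phi+cG,$$

and

$$\theta_*(c)^2=\sup_{s>0}\frac{s}{\Psi_c(s)},\qquad\theta_*(\infty)=0. \tag{3.1}$$

We have $\Phi(s)=\sum_{j\ge0}s^j(\mathbb Ea^{j+1})^2/j!\ge s+s^3/6$. Comparison with linear estimation gives $s/(1+s)\le G(s)\le1$. Hence $0<\theta_*(c)\le1$ for finite $c$, and $\theta_*(c)\to0$ as $c\to\infty$.

### 3.2 Recovery

**Recovery Algorithm (Informal).** The algorithm has two stages.

- *Seeded Iteration* (Section 5) alternates multiplication by $Y$ with a denoiser that weights the pairs about $1/p$ times more than the other vertices. It finds a unit vector $u$ for which $\beta^2\langle u,v\rangle^2$ is a large constant.
- *Layered Thresholding* (Section 6) turns any such vector into the spike.

**Theorem 1 (Recovery).** *Let Assumptions 1–3 hold.*

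1. *If $\theta>\theta_*(c)$, a randomized algorithm recovers the spike in time $n^{2+o(1)}$.*
2. *For every $\theta>0$, the spike can be recovered in time $n^{O(np^2)}$.*

Part 2 is included for comparison with Theorem 3 below; see [DKWB, No] for results of this kind when $q=1$. Recovery at the scale $1/n$ does not require Gaussian noise.

**Theorem 2 (Recovery without Moment Assumptions).** *Let $\pi$ be Rademacher and let Assumption 2 hold. Let the $W_{ij}$, $i\le j$, be i.i.d. from any fixed, known law without atoms. There is a constant $C_*$, depending on that law and on $\theta$, such that the spike can be recovered in polynomial time whenever $1-q\ge C_*/n$.*

### 3.3 Hardness

**Theorem 3 (Low-Degree Hardness).** *Let Assumptions 1–3 hold and let $\theta<\theta_*(c)$. There is a constant $\delta>0$ such that, uniformly over all matrices $\widehat M$ whose entries have vertex degree at most $\delta np^2$,*

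$$\mathbb E\|\widehat M-vv^T\|_F^2\ge(1-o(1))\,\mathbb E\|vv^T\|_F^2 .$$

**Remark.** The class is closed under scaling, so the normalized correlation of any such $\widehat M$ with $vv^T$ tends to zero. The theorem is unconditional, but it concerns a restricted class of estimators. The usual heuristic identifies degree $D$ with time $\exp(\tilde\Theta(D))$. Under that heuristic, Theorem 3 says that part 2 of Theorem 1 is optimal below $\theta_*(c)$, up to logarithms in the exponent. We do not treat $\theta=\theta_*(c)$, constant $p$, or continuous priors.

### 3.4 Interpretation of Main Results: The Full Picture

**Rademacher Spikes.** Here (3.1) reads

$$\theta_*(c)^2=\sup_{s>0}\frac{s}{\sinh s+c\,\mathbb E\tanh(2s+\sqrt{2s}\,Z)},\qquad Z\sim\mathsf N(0,1).$$

The bounds on $G$ give $\theta_*(c)^2\sim(\log c)/c$ as $c\to\infty$. For $\theta<1$, the landscape is as follows.

| Clean fraction $1-q$ | Efficient distinguishing | Efficient recovery |
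|---|---|---|
| $\ge(\log(np)+\omega(1))/(np)$ | [DFW2] | [DFW2] |
| $\sim c/n$ with $\theta>\theta_*(c)$, or $\gg1/n$ | [DFW2] | **Theorem 1** |
| $\sim c/n$ with $c>0$ and $\theta<\theta_*(c)$ | [DFW2] | **low-degree hard (Theorem 3)** |
| $o(1/n)$ | [DFW2], if $1-q\gg(np)^{-2}$ | **low-degree hard (Theorem 3)** |

In particular, distinguishing is easy while recovery is low-degree hard across the window $(np)^{-2}\ll1-q\ll1/n$.

**The Threshold Is Not a Linear Instability.** For Rademacher spikes, $\Psi_c(s)=(1+2c)s-4cs^2+O(s^3)$. Therefore

$$\frac1{\sqrt{1+2c}}<\theta_*(c)<1\qquad(0<c<\infty).$$

For $c=1$ the first two values are about $0.58$ and $0.72$. Between them, the weighted power method of Section 5.3 does amplify the signal, yet Theorem 3 rules out low-degree recovery.

**Dense Noise.** At $c=0$, formula (3.1) gives $\theta_*=1$ for centered priors. For $\pi=\delta_1$ it gives the planted submatrix threshold $\theta_*^2=1/e$ of [HWX, SoW].

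## 4 The Clean Graph

A *seed* is a vertex incident to a clean edge or loop with nonzero label. A *pair* consists of two seeds that are joined by such an edge and are incident to no other edge or loop with nonzero label. The remaining seeds are *exceptional*.

**Lemma 4.** *Let $c<\infty$. W.h.p. each $a\in\mathcal A$ occurs $(1+o(1))np\,\pi(a)$ times in $v$, there are $o(N)$ exceptional seeds, and each fixed symmetric function $\varphi$ on $\mathcal A^2$ satisfies*

$$\sum_{\text{pairs }\{i,j\}}\varphi(v_i,v_j)=N\Big(\frac c2\,\mathbb E\varphi(a,a')+o(1)\Big).$$

**Proof.** The first claim is the law of large numbers. Condition on such a $v$. The number of clean edges with prescribed nonzero endpoint values is binomial, and $(1-q)(np)^2/2=(c/2+o(1))N$. Chebyshev's inequality gives the display with the sum taken over all clean edges inside the support.

Every exceptional seed, and every such edge that is not a pair, lies on a clean two-edge path in the support, or in a component of at most two vertices that contains a clean loop. The expected number of these objects is $O((np)^3n^{-2}+p)=o(N)$. Markov's inequality completes the proof. ∎

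## 5 Seeded Iteration

### 5.1 Main Result

In this section $\beta$ and $q$ are separate parameters of the input $(\mathcal G,Y)$.

**Proposition 5.** *Suppose that $n(1-q)\to c<\infty$ and $\beta^2N\to\lambda>\theta_*(c)^2$. For every constant $M$, one can compute in time $n^{2+o(1)}$ a list of $n^{o(1)}$ unit vectors that w.h.p. contains a vector $u$ with $\beta^2\langle u,v\rangle^2\ge M$.*

Suppose first that $c=0$ and $\mathbb Ea=0$. Then $\lambda>1$ and $\beta\|v\|^2/\sqrt n\to\sqrt\lambda$. By [BN], the top eigenvalue of $Y/\sqrt n$ tends to $\sqrt\lambda+1/\sqrt\lambda>2$ and is the only outlier, and its eigenvector has squared correlation $1-1/\lambda+o(1)$ with $v$. So $O(\log n)$ power iterations give $\beta^2\langle u,v\rangle^2\asymp1/p\to\infty$.

From now on we assume that $c>0$ or $\Psi_c(0)>0$. The algorithm uses two denoisers.

- The *linear* denoiser is a block-diagonal matrix $\Sigma$. On a pair with label $\ell$ it equals $\Sigma_\ell=\mathbb E[xx^T\mid x_1x_2=\ell]$, where $x\sim\pi\otimes\pi$. On every other vertex it equals $p$.
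- The *nonlinear* denoiser $F_s:\mathbb R^n\to\mathbb R^n$ equals $m_s(\ell,h_B)$ on a pair $B$ with label $\ell$. On every other vertex $i$ it equals $pf_s(h_i)$, where $f_s(h)=\mathbb E[a\,e^{a[h]_R-sa^2/2}]$ and $[h]_R$ is $h$ clipped to $[-R,R]$.

To *query* a vector at time $t$ means the following. Orthonormalize it against $u_1,\dots,u_{t-1}$ to obtain $u_t$; if it lies in their span, take any orthogonal unit vector. Let $P_t$ be the projection onto the span of $u_1,\dots,u_t$. Record

$$y_t=(I-P_t)Yu_t+P_tz_t',$$

where $z'_t$ is a fresh standard Gaussian vector.

> **Algorithm 1 (Seeded Iteration).** Run the following steps for every possible sequence of guesses, and output all the vectors $u_t$.
>
> 1. If $\Psi_c(0)>0$, query $F_0(0)$ and go to Step 3. Otherwise guess the signs of the first $\lceil\sqrt{\log N}\rceil$ seeds and query this sign vector.
> 2. For a guessed number of rounds, at most $C\log N$, query $\Sigma y_t$, where $y_t$ is the latest record.
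> 3. For a bounded number of rounds, do the following, where $t$ is the number of queries so far. Guess $\hat\gamma\in\mathcal N_t$ and query $F_{\hat s}(h)$, where
> $$\hat s=\|\hat\gamma\|^2,\qquad h=\sum_{r\le t}\hat\gamma_r\big(y_r+\hat\gamma_r\hat v_r\big),\qquad\hat v_r=\beta^{-1}\sum_{l\le r}\hat\gamma_lu_l .$$

The constant $R$ and the deterministic sets $\mathcal N_t\subset\mathbb R^t$, which have bounded size, are chosen in Section 5.4. There are $2^{O(\sqrt{\log N})}=n^{o(1)}$ runs, and each takes time $O(n^2\log n)$.

### 5.2 Gaussian Control of the Queries

Fix $\kappa\in(0,1)$ such that

$$\lambda\Psi_c(s)\ge(1+3\kappa)s\quad\text{for all }s>0. \tag{5.1}$$

Put $\gamma_t=\beta\langle u_t,v\rangle$ and $s_t=\sum_{r\le t}\gamma_r^2=\beta^2\|P_tv\|^2$. Then

$$s_t\ge\beta^2\langle g,v\rangle^2/\|g\|^2\quad\text{for every nonzero }g\in\mathrm{span}(u_1,\dots,u_t). \tag{5.2}$$

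We analyze one run, the *correct run*. It guesses the true signs in Step 1. It leaves Step 2 when $s_t$ first reaches a small constant $s_\circ$. In Step 3 it guesses the point of $\mathcal N_t$ nearest to $\gamma=(\gamma_r)_{r\le t}$. We follow it until $s_t$ exceeds $M'=(1+\kappa)M/\kappa$, for at most $T=O(\log N)$ queries.

**Lemma 6.** *In the correct run, $y_t=\gamma_t(v-P_tv)+z_t$, where $z_1,z_2,\dots$ are i.i.d. $\mathsf N(0,I_n)$ and independent of $(v,\mathcal G)$.*

**Proof.** The identity holds with $z_t=(I-P_t)Wu_t+P_tz_t'$. Condition on $v$, $\mathcal G$ and $(Wu_r,z'_r)_{r<t}$. These determine $u_t$ and the earlier $z_r$. By induction and orthogonal invariance, the compression of $W$ to the range of $I-P_{t-1}$ is conditionally GOE. Hence $(I-P_t)Wu_t$ is standard Gaussian on the range of $I-P_t$, and $z_t$ is conditionally $\mathsf N(0,I_n)$. After the run stops, we extend the sequence by independent Gaussian vectors. ∎

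We will show that w.h.p., at every step of the correct run,

$$s_{t+1}\ge(1+\kappa)s_t. \tag{5.3}$$

We will also see that $s_1\ge1/N$. It follows that Step 2 needs $O(\log N)$ rounds and Step 3 needs $O(1)$ rounds. When $s_t$ first exceeds $M'$, we have $\gamma_t^2\ge\kappa s_t/(1+\kappa)\ge M$. This proves Proposition 5.

### 5.3 Seeded Iteration Proof: Linear Phase

Here $c>0$ and $\Psi_c(0)=0$. Thus $\mathbb Ea=0$ and $m_0(\ell,0)=0$ for all $\ell$, which gives $m_s(\ell,h)=\Sigma_\ell h+O(s+\|h\|^2)$. Therefore

$$\Lambda:=\lim_{s\downarrow0}\Psi_c(s)/s=1+\tfrac c2\,\mathbb E\|\Sigma_{aa'}\|_F^2,$$

and $\lambda\Lambda\ge1+3\kappa$ by (5.1). Lemma 4 gives

$$v^T\Sigma v=(\Lambda+o(1))N,\qquad\|\Sigma\|_F^2=(\Lambda+o(1))N,\qquad\|\Sigma v\|^2=O(N),\qquad\|\Sigma\|=O(1).$$

W.h.p. the following bounds hold for all $r,l\le T$:

$$|\langle\Sigma v,z_r\rangle|\le C\sqrt{N\log\log N},\qquad\big|\langle\Sigma z_r,\Sigma z_l\rangle-\mathbf 1_{r=l}\|\Sigma\|_F^2\big|\le N^{3/4}.$$

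The first is a Gaussian tail bound. The second follows from Chebyshev's inequality, since the variances are $O(N)$.

Step 1 gives $s_1\ge\beta^2a_0^2\sqrt{\log N}$, so $Ns_t\gg\log\log N$ for all $t$. Suppose that (5.3) has held so far and that $s_t<s_\circ\le1$. Geometric growth gives $\sum_{r\le t}|\gamma_r|\le\sum_{r\le t}\sqrt{s_r}\le C\sqrt{s_t}$. After the next query, the span contains

$$g=\sum_{r\le t}\gamma_r\Sigma y_r=\Sigma\Big(s_tv+\sum_{r\le t}\gamma_rz_r-e\Big),\qquad e=\sum_{r\le t}\gamma_r^2P_rv .$$

Since $\|e\|\le s_t^{3/2}/\beta$, the bounds above yield

$$\langle g,v\rangle\ge s_tN\big(\Lambda-C\sqrt{s_t}-o(1)\big),\qquad\|g\|\le\sqrt{s_tN}\big(\sqrt\Lambda+C\sqrt{s_t}+o(1)\big).$$

By (5.2), $s_{t+1}\ge\lambda\Lambda s_t(1-C\sqrt{s_t}-o(1))$. Choosing $s_\circ$ small enough gives (5.3). ∎

### 5.4 Seeded Iteration Proof: Nonlinear Phase

Without clipping, Gaussian integration gives

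$$\mathbb E[af_s(sa+\sqrt sZ)]=\mathbb Ef_s(\sqrt sZ)^2=\Phi(s).$$

With clipping, both identities hold up to an error that vanishes as $R\to\infty$, uniformly over $s\in[0,M']$. On pairs we have $\mathbb E\langle x,m_s\rangle=\mathbb E\|m_s\|^2=2G(s)$, because $m_s$ is a posterior mean.

For a deterministic $\hat\gamma\in\mathbb R^t$ with $\hat s=\|\hat\gamma\|^2\le M'$, set $h^0=\hat sv+\sum_{r\le t}\hat\gamma_rz_r$. Given $(v,\mathcal G)$, both $\langle F_{\hat s}(h^0),v\rangle$ and $\|F_{\hat s}(h^0)\|^2$ are sums of independent terms with total variance $O(N)$. Their means are determined by Lemma 4. Chebyshev's inequality and a union bound over the $O(\log N)$ choices of $t\le T$ and $\hat\gamma\in\mathcal N_t$ show that w.h.p., for all these choices,

$$\Big|\frac{\langle F_{\hat s}(h^0),v\rangle}N-\Psi_c(\hat s)\Big|+\Big|\frac{\|F_{\hat s}(h^0)\|^2}N-\Psi_c(\hat s)\Big|\le\zeta_R+o(1), \tag{5.4}$$

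where $\zeta_R\to0$ as $R\to\infty$. If $\Psi_c(0)>0$, the same computation for $F_0(0)$ gives $s_1\to\lambda\Psi_c(0)$. In that case we set $s_\circ=\lambda\Psi_c(0)/2$.

Given $\varepsilon>0$, choose $k_0$ with $(1+\kappa)^{-k_0}M'\le\varepsilon^2/4$. Let $\mathcal N_t$ be an $\varepsilon/2$-net of the vectors in $\mathbb R^t$ that have norm at most $\sqrt{M'}$ and are supported on the last $k_0$ coordinates.

Suppose that (5.3) has held so far and that $s_\circ\le s_t\le M'$. The coordinates of $\gamma$ before the last $k_0$ then have norm at most $\varepsilon/2$. So the correct guess satisfies $\|\hat\gamma-\gamma\|\le\varepsilon$, and $\|\hat v_r-P_rv\|\le\varepsilon/\beta$. By Lemma 6,

$$h-h^0=\langle\hat\gamma,\gamma-\hat\gamma\rangle v+e,\qquad e=\sum_{r\le t}\hat\gamma_r(\hat\gamma_r\hat v_r-\gamma_rP_rv),\qquad\|e\|\le2M'\varepsilon/\beta .$$

Let $\Omega$ be the diagonal matrix with entries $1$ on pairs and $p$ elsewhere. Then $\|\Omega v\|^2\le v^T\Omega v=O(N)$. The maps $f_s$ and $m_s(\ell,\cdot)$ are Lipschitz, uniformly over $s\le M'$. Applying this block by block gives

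$$\|F_{\hat s}(h)-F_{\hat s}(h^0)\|\le C(\varepsilon\|\Omega v\|+\|e\|)\le C\varepsilon\sqrt N,$$

$$|\langle F_{\hat s}(h)-F_{\hat s}(h^0),v\rangle|\le C(\varepsilon\,v^T\Omega v+\|\Omega v\|\|e\|)\le C\varepsilon N,$$

where $C$ depends on $R$ but not on $\varepsilon$.

Choose $R$ large and then $\varepsilon$ small. Since $\Psi_c(\hat s)\ge\hat s\ge s_t-C\varepsilon$ is bounded away from zero, (5.2), (5.4) and (5.1) give

$$s_{t+1}\ge\lambda\Psi_c(\hat s)-\kappa s_\circ\ge(1+3\kappa)(s_t-C\varepsilon)-\kappa s_\circ\ge(1+\kappa)s_t .$$

This proves (5.3), and with it Proposition 5. ∎

## 6 Layered Thresholding

### 6.1 Main Result

**Proposition 7.** *Fix $\eta\in(0,1)$ and $\lambda_0>0$, and let $V_0$ consist of the first $\lfloor(1-\eta)n\rfloor$ vertices. Let $Y=\beta vv^T+\Xi$ with $\lambda_0\le\beta^2N=O(1)$. Suppose that, given $(v,\mathcal G)$, the symmetric matrix $\Xi$ has independent upper-triangular entries satisfying $\mathbb Ee^{t\Xi_{ij}}\le e^{t^2}$ for all real $t$.*

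*There is a constant $M=M(\pi,\eta,\lambda_0)$ with the following property. Suppose that a list of unit vectors supported on $V_0$ is computed from $(\mathcal G,Y_{V_0\times V_0})$ and w.h.p. contains a vector $u$ with $\beta^2\langle u,v\rangle^2\ge M$. Then Algorithm 2 recovers the spike in time $O(n^2)$ per list entry.*

Put $\epsilon(r)=2e^{-a_0^2r^2/16}$. Let $r_j^2=2^jM$ for $0\le j\le J$, where $J$ is the first index with $\epsilon(r_J)\le p$. Thus $2^J=O(\log(1/p))$. Let $r_{J+1}^2=\lambda_0a_0^2\eta/(100p)$. Fix disjoint sets $V_1,\dots,V_{J+2}$ outside $V_0$, of sizes $n_j=\lfloor\eta n2^{-j-1}\rfloor$ for $j\le J$ and $n_{J+1}=n_{J+2}=\lfloor\eta n/4\rfloor$.

> **Algorithm 2 (Layered Thresholding).**
>
> 1. For each $u$ in the list, do the following for $j=1,\dots,J+2$. Set $\sigma_i=\mathrm{sgn}((Yu)_i)$ if $i\in V_j$ and $|(Yu)_i|>a_0r_{j-1}/2$, and set $\sigma_i=0$ otherwise. Replace $u$ by $\sigma/\|\sigma\|$, dropping the entry if $\sigma=0$.
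> 2. For each final $\sigma$, round $Y\sigma/(\beta n_{J+2}\,p\,\mathbb E|a|)$ coordinatewise to $\mathcal A_\pm$. This gives a candidate $w$.
> 3. Output the candidate that minimizes $\|Y-\beta ww^T\|_F$.

### 6.2 Layered Thresholding Proof

*Amplification.* Follow the first good vector in the list. After a global change of sign, $\beta\langle u,v\rangle\ge r_0$. Round $j$ uses the entries in $V_j\times V_{j-1}$, which have not been used before. If $\beta\langle u,v\rangle\ge r_{j-1}$, then the errors $\{\sigma_i\ne\mathrm{sgn}(v_i)\}$, $i\in V_j$, are conditionally independent and each has probability at most $\epsilon(r_{j-1})$.

For large $M$, Chernoff bounds give $\langle\sigma,v\rangle\ge a_0n_jp/2$ and $\|\sigma\|^2\le2n_j(p+\epsilon(r_{j-1}))$. The failure probability is at most $Ce^{-n_jp/C}$, which sums over $j$ to $o(1)$. The new vector therefore has positive overlap with $v$ and satisfies

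$$\beta^2\langle u,v\rangle^2\ge\frac{\lambda_0a_0^2}8\cdot\frac{n_j/n}{p+\epsilon(r_{j-1})}.$$

For $j\le J$, the right side is at least a constant times $2^{-j}\exp(a_0^22^jM/32)$. This exceeds $2^jM$ for all $j\ge1$ if $M$ is large. For $j=J+1$, the right side exceeds $r_{J+1}^2$.

In the last round, each error has probability at most $2e^{-1/(Cp)}$. By Markov's inequality, w.h.p. the final $\sigma$ differs from $\sigma^*=\mathrm{sgn}(v)\odot\mathbf 1_{V_{J+2}}$ in at most $np^4$ places. If $p\log n\to0$, it differs in none.

*Rounding.* Since $\beta n_{J+2}p\asymp\sqrt n$, the vector rounded in Step 2 equals

$$(1+o(1))v+\Theta(n^{-1/2})\,\Xi\sigma^*+\Theta(n^{-1/2})\,\Xi(\sigma-\sigma^*).$$

Given $v$, each coordinate of the second term is sub-Gaussian with variance proxy $O(p)$. It therefore exceeds any fixed constant with probability at most $2e^{-1/(Cp)}$. We have $\|\Xi\|=O(\sqrt n)$ w.h.p. [Ve, Section 4.4], so the third term has squared norm $O(np^4)$. Hence w.h.p. this candidate $w_0$ satisfies $d(w_0)\le N$, and $d(w_0)=0$ if $p\log n\to0$.

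*Selection.* Put $\Delta_w=ww^T-vv^T$. Step 3 minimizes $\mathcal L(w)=\beta\|\Delta_w\|_F^2-2\langle\Xi,\Delta_w\rangle$. At most $(Cn/h)^h$ vectors have $d(w)=h\ge1$. A union bound shows that w.h.p., for all $h\ge1$ and all such $w$,

$$|\langle\Xi,\Delta_w\rangle|\le C\|\Delta_w\|_F\sqrt{h\log(Cn/h)}. \tag{6.1}$$

We also have $\|\Delta_w\|_F^2\ge\frac12\|w-v\|^2\|w+v\|^2\gtrsim hnp$ and $\beta^2np\asymp1/p$. It follows that $\mathcal L(w)\gtrsim\beta hnp$ whenever $p\log(Cn/h)=o(1)$.

If $p\log n\to0$, this covers every $h\ge1$, so the output is $\pm v$. In general it covers every $h\ge N$. Moreover, $\|\Delta_{w_0}\|_F^2=O(Nnp)$ and (6.1) give $\mathcal L(w_0)\le C\beta Nnp$. The output therefore has $d(w)=O(N)=o(np)$. ∎

### 6.3 Recovery Proofs

The case $q<1/2$ of both theorems follows from Identical Search [DFW2]. W.h.p. the clean graph is connected on the support, and every support vertex has a clean edge to a vertex of magnitude $L$. The largest absolute label at $i$ is then $L|v_i|$, and walking along the graph gives the signs. We assume below that $q\ge1/2$.

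**Proof of Theorem 1.** Let $c<\infty$, and choose $\eta$ with $(1-\eta)\theta>\theta_*(c)$. The restriction of $(\mathcal G,Y)$ to $V_0$ is an instance with parameters $\lambda=(1-\eta)\theta^2$ and $c'=(1-\eta)c$. Since $\Psi_{c'}\ge(1-\eta)\Psi_c$, we have $\lambda>\theta_*(c')^2$. Apply Proposition 5 on $V_0$, and then apply Proposition 7.

If $c=\infty$, choose a finite $c'$ with $\theta_*(c')^2<\theta^2/2$. Keep each edge of $\mathcal G$ independently with probability $c'/(n(1-q))$. Replace $Y$ by $(Y+\sqrt{2q-1}\,W')/\sqrt{2q}$, where $W'$ is a fresh GOE matrix. Now $\beta^2N=\theta^2/2$, and the previous argument applies.

For part 2, list all normalized sign vectors on $V_0$ with $\lceil M/(\beta a_0)^2\rceil=O(N)$ nonzero entries. Since $N=o(np)$, w.h.p. one of them agrees with $\mathrm{sgn}(v)$ on its support. Proposition 7 then applies. ∎

**Proof of Theorem 2.** By continuity of characteristic functions, there is $\xi>0$ such that $\mathbb Ee^{\mathrm i\xi W_{12}}=re^{\mathrm i\vartheta}$ with $r\ge1/2$. Write $x=\sqrt{nq}\,X_{ij}$. Set $Y'_{ij}=\sin(\xi x-\vartheta)$ on noisy entries and $Y'_{ij}=r\sin(\xi x)$ on clean entries.

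Given $(v,\mathcal G)$, these entries are independent, lie in $[-1,1]$, and have mean $\beta'v_iv_j$, where $\beta'=r\sin(\xi\beta)$. So $Y'=\beta'vv^T+\Xi$ satisfies the hypotheses of Proposition 7 with $\lambda_0=\xi^2\theta^2/10$ and $\eta=1/2$.

By Lemma 4 and monotonicity in $1-q$, w.h.p. $V_0$ contains at least $C_*N/5$ seeds. Let $I$ consist of the first $\lfloor C_*N/5\rfloor$ of them, and let $u$ be the top eigenvector of $Y'_{I\times I}$. Comparing Rayleigh quotients gives

$$\beta'\langle u,v\rangle^2\ge\beta'|I|-2\|\Xi_{I\times I}\|.$$

W.h.p. $\|\Xi_{I\times I}\|\le C\sqrt{|I|}$ for an absolute constant $C$. For large $C_*$ we obtain $\beta'^2\langle u,v\rangle^2\ge\beta'^2|I|/2\ge M$, and Proposition 7 applies. ∎

## 7 Hardness by Block Elimination

To bound the correlation of a statistic $f$ with $v_iv_j$, we construct a random variable $U$ with small second moment such that $\mathbb E[v_iv_jf]=\mathbb E[Uf]$. The construction removes the signal factors one block at a time, at the price of derivatives of $f$.

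Since $\theta<\theta_*(c)$, we have $c<\infty$ and $\beta^2N\to\theta^2$. Fix $s>0$ such that

$$\theta^2\Psi_c(s)<s. \tag{7.1}$$

### 7.1 Main Result

A vertex that is not a seed must have $v_i=0$ if it has a clean loop or a clean edge to a seed. Call these vertices, together with the exceptional seeds, *frozen*. Call a vertex *free* if it is neither frozen nor in a pair. The *blocks* are the pairs and the singletons of all other vertices.

Let $\mathcal F$ be generated by $\mathcal G$, the frozen coordinates of $v$, and the diagonal of $Y$. The diagonal tilts the law of $v_i$ by $\tau_i(a)=\exp(\beta a^2Y_{ii}/2-\beta^2a^4/4)$. By Bayes' rule, the law of $v$ given $\mathcal F$ is as follows.

- The pairs are independent of each other and of the free coordinates. A pair $\{i,j\}$ with label $\ell$ has law proportional to $\pi(a)\pi(a')\tau_i(a)\tau_j(a')\mathbf 1\{aa'=\ell\}$.
- A configuration of the free coordinates has weight zero if a clean edge joins two of its nonzero coordinates. Otherwise it has weight $\prod_{i:v_i\ne0}\rho_i(v_i)$, where $\rho_i(a)=\frac p{1-p}\pi(a)\tau_i(a)$.

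The off-diagonal entries of $W$ remain i.i.d. standard Gaussian and independent of $v$.

Let $\mathcal E\in\mathcal F$ be the event that $\max_i|Y_{ii}|\le3\sqrt{\log n}$ and that the numbers of exceptional seeds and of pairs with each label are as in Lemma 4. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ we have $\tau_i(a)=1+o(1)$ uniformly, because $N\gg\log n$.

**Proposition 8.** *There are a constant $\delta>0$ and $\mathcal F$-measurable numbers $Q_j\ge0$ such that the following holds on $\mathcal E$ for large $n$. We have $\sum_jQ_j=O(N)$. For all $i,j$ in different blocks and all $f$ of vertex degree at most $D=\delta N$,*

$$\mathbb E[v_iv_jf\mid\mathcal F]^2\le Q_iQ_j\,\mathbb E[f^2\mid\mathcal F].$$

**Proof of Theorem 3.** On $\mathcal E$, for $i,j$ in different blocks, Proposition 8 gives

$$\mathbb E[(\widehat M_{ij}-v_iv_j)^2\mid\mathcal F]\ge\mathbb E[v_i^2v_j^2\mid\mathcal F]-Q_iQ_j .$$

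Sum over these $i,j$ and take expectations. Compared with $\mathbb E\|vv^T\|_F^2\asymp(np)^2$, there are three losses. The terms $Q_iQ_j$ contribute $O(N^2)$. Entries within a block contribute $O(np)$. The event $\mathcal E^c$ contributes at most $(\mathbb P(\mathcal E^c)\,\mathbb E\|v\|^8)^{1/2}$. Each loss is $o((np)^2)$. ∎

For the rest of the section we fix an outcome in $\mathcal E$, and all expectations are conditional on $\mathcal F$.

### 7.2 Eliminating One Block

**Lemma 9.** *For each block $B$ and each nonconstant monomial $\phi$ on $\mathbb R^B$, there are functions $\psi_\mu=\psi_\mu^{B,\phi}(v)$, indexed by $\mu\in\mathbb N^B$, such that every polynomial $g$ satisfies*

$$\mathbb E[\phi(v_B)g(v_B)\mid v_{B^c}]=\sum_\mu\frac1{\mu!}\,\mathbb E[\psi_\mu(v)\,\partial^\mu g(v_B)\mid v_{B^c}]. \tag{7.2}$$

*If $B=\{i\}$ is free, then $\psi_\mu$ is a constant multiple of the indicator $\chi_i$ that $v$ vanishes at $i$ and at all its free neighbors in $\mathcal G$. Otherwise $\psi_\mu$ depends only on $v_B$.*

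*Let $\|\psi_\mu\|$ denote the $L^2$ norm for pairs and the supremum norm for singletons. Put*

$$Q_B(\phi)=\sum_\mu\frac{s^{|\mu|}}{\mu!}\|\psi_\mu\|^2,\qquad Q_j=Q_B(x_j)\quad(j\in B).$$

*Then there is a constant $C_0\ge L^2$, independent of $B$ and $\phi$, such that*

$$Q_B(x_j\phi)\le C_0\,Q_B(\phi)\quad(j\in B),\qquad\sum_{j=1}^nQ_j\le N(\Psi_c(s)+o(1)). \tag{7.3}$$

**Proof.** *Frozen vertices.* Take the constant $\psi_0=\phi(v_i)$, and $\psi_\mu=0$ for $\mu\neq0$. Then $Q_B(\phi)=\phi(v_i)^2$, so the first bound in (7.3) holds. These vertices contribute $o(N)$ to $\sum_jQ_j$.

*Free vertices.* For $a\in\mathcal A$ we have $\mathbb P(v_i=a\mid v_{B^c})=\rho_i(a)\,\mathbb E[\chi_i\mid v_{B^c}]$. Since $\phi(0)=0$, Taylor expansion of $g$ at $0$ gives (7.2) with

$$\psi_\mu=\chi_i\sum_{a\in\mathcal A}\rho_i(a)\phi(a)a^\mu .$$

Therefore

$$Q_B(\phi)=\sum_{a,a'\in\mathcal A}\rho_i(a)\rho_i(a')\phi(a)\phi(a')e^{saa'}.$$

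In particular $Q_i=p^2(\Phi(s)+o(1))$, so free vertices contribute at most $N(\Phi(s)+o(1))$. The matrix $(e^{saa'})_{a,a'\in\mathcal A}$ is positive definite. Hence $Q_B(\phi)\asymp p^2\max_{\mathcal A}\phi^2$ uniformly in $\phi$, which gives the first bound in (7.3).

*Pairs.* Write $x=v_B$. Let $y=x+Z/\sqrt s$ for an auxiliary $Z\sim\mathsf N(0,I_2)$, and let $\hat\phi(y)=\mathbb E[\phi(x)\mid y]$. Gaussian smoothing is a bijection on polynomials, so $g(x)=\mathbb E_Z\tilde g(x+Z/\sqrt s)$ for some polynomial $\tilde g$. Its Hermite expansion is

$$\tilde g(x+Z/\sqrt s)=\sum_\mu s^{-|\mu|/2}\,\partial^\mu g(x)\,H_\mu(Z)/\mu! .$$

Now $\mathbb E[\phi(x)g(x)]=\mathbb E[\phi(x)\tilde g(y)]=\mathbb E[\hat\phi(y)\tilde g(y)]$. This is (7.2) with

$$\psi_\mu(x)=s^{-|\mu|/2}\,\mathbb E_Z\big[\hat\phi(x+Z/\sqrt s)H_\mu(Z)\big].$$

Parseval's identity gives $Q_B(\phi)=\mathbb E\hat\phi(y)^2$.

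As a quadratic form in the values of $\phi$ on the finite support of $x$, this depends continuously on the law of $x$. It is positive definite, because Gaussian densities with distinct centers are linearly independent. The law of $x$ is within a factor $1+o(1)$ of one of finitely many fixed laws. Hence $Q_B(\phi)\asymp\max\phi^2$ uniformly, with the maximum taken over the support, and the first bound in (7.3) follows. By Lemma 4 and the definition of $G$, the pairs contribute $N(cG(s)+o(1))$ to $\sum_jQ_j$. ∎

### 7.3 Hardness Proof: Constructing the Certificate

Given $\mathcal F$, each $f_I$ is a function of the entries $Y_{ij}$ with $i,j\in I$ in different blocks. Indeed, the diagonal is known and the entry inside a pair is clean. These entries follow a finite mixture of Gaussian laws, for which polynomials are dense in $L^2$. We may therefore assume that every $f_I$ is a polynomial in them.

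For a multigraph $\alpha$, write $\partial^\alpha=\prod\partial_{ij}^{\alpha_{ij}}$, where $\partial_{ij}=\partial_{ji}=\partial/\partial Y_{ij}$. Then $\partial^\alpha f=0$ if $\alpha$ touches more than $D$ vertices or has more than $\deg f$ edges. For a directed multigraph $\omega$, let $\bar\omega$ be the underlying multigraph, let $|\omega|$ be the number of arcs, and let $\omega!=\prod\omega_{ij}!$.

Fix $i_0,j_0$ in different blocks, and call these two blocks the *roots*. We rewrite $\mathbb E[v_{i_0}v_{j_0}f]$ as a finite sum of *terms*

$$\mathbb E\Big[\Gamma(v)\prod_{B\text{ pending}}\phi_B(v_B)\ \partial^{\bar\omega}f(Y)\Big],\qquad\Gamma=\frac{\beta^{|\omega|}}{\omega!}\prod_{B\text{ processed}}\psi^{B,\phi_B}_{\mu_B}(v)\prod_{\text{back arcs }(i,j)}v_j . \tag{7.4}$$

In each term, every block is *unseen*, *pending* or *processed*. Each $\phi_B$ is a nonconstant monomial, and $\mu_B$ lists the out-degrees in $\omega$ of the vertices of $B$. A *back arc* is an arc whose head was already processed when the arc was created. Initially there is one term: $\omega$ is empty, and the roots are pending with monomials $x_{i_0}$ and $x_{j_0}$.

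To expand a term, take its first pending block $B$ in a fixed order. If $B$ is a free vertex adjacent in $\mathcal G$ to a processed free vertex $i$, then $\chi_i\,\phi_B(v_B)=0$ and we discard the term. This is the only effect of the hard-core constraint.

Otherwise $\Gamma$ does not depend on $v_B$. Condition on $W$ and $v_{B^c}$, and apply (7.2) to $g(v_B)=\partial^{\bar\omega}f(Y)$. The arguments of $f$ are affine in $v_B$, and for $i\in B$ the derivative in $v_i$ acts as $\beta\sum_{j\notin B}v_j\partial_{ij}$. Hence

$$\frac{\partial^\mu g}{\mu!}=\sum_{\omega'}\ \prod_{i\in B,\,j\notin B}\frac{(\beta v_j\partial_{ij})^{\omega'_{ij}}}{\omega'_{ij}!}\ \partial^{\bar\omega}f(Y),$$

where $\omega'$ ranges over the multisets of arcs leaving $B$ with out-degrees $\mu$.

Each $\omega'$ gives a new term, in which $B$ is processed and $\omega$ is replaced by $\omega+\omega'$. The factor $v_j$ of a new arc joins $\Gamma$ if the block of $j$ is processed. Otherwise it joins the monomial of that block, which becomes or stays pending. We discard terms in which $\bar\omega$ touches more than $D$ vertices or has more than $\deg f$ edges.

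No block is processed twice, so the procedure ends with finitely many *complete* terms, which have no pending blocks. A complete term is determined by its $\omega$, and we write $\Gamma_\omega$ for its coefficient. Gaussian integration by parts in $W$ now gives

$$\mathbb E[v_{i_0}v_{j_0}f]=\sum_\omega\mathbb E[\Gamma_\omega\,\partial^{\bar\omega}f]=\mathbb E[Uf],\qquad U=\sum_\omega\Gamma_\omega(v)H_{\bar\omega}(W).$$

By the Cauchy–Schwarz inequality, Proposition 8 follows once we show that $\mathbb EU^2\le Q_{i_0}Q_{j_0}$.

### 7.4 Hardness Proof: Bounding the Certificate

Orthogonality of Hermite polynomials and the Cauchy–Schwarz inequality give

$$\mathbb EU^2=\sum_\alpha\alpha!\,\mathbb E\Big(\sum_{\bar\omega=\alpha}\Gamma_\omega\Big)^2\le\sum_\alpha\Big(\sum_{\bar\omega=\alpha}\frac{\alpha!}{\omega!}\Big)\sum_{\bar\omega=\alpha}\omega!\,\mathbb E\Gamma_\omega^2, \tag{7.5}$$

where $\omega$ ranges over the complete terms. Using (7.1), fix $\eta>0$ with $(1+\eta)\theta^2\Psi_c(s)<s$, and set $K=2(1+\eta)/\eta$.

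*Counting orientations.* For any term, let $t$ be the number of non-root blocks that are pending or processed, and let $e=|\omega|-t$. For a complete term, both numbers depend only on $\alpha=\bar\omega$.

Treat parallel edges as distinguishable. Then $\alpha!/\omega!$ is the number of orientations of $\alpha$ that give $\omega$. In any such orientation, choose for each of the $t$ blocks one arc into it from the block whose expansion made it pending. These $t$ edges form a forest on the blocks, with one root in each tree, and they point away from the roots. So their directions are determined once the set of edges is known. Therefore

$$\sum_{\bar\omega=\alpha}\frac{\alpha!}{\omega!}\le\binom{t+e}e2^e\le(1+\eta)^tK^e, \tag{7.6}$$

where the last step uses $\binom{t+e}e\eta^e\le(1+\eta)^{t+e}$.

*Weights.* To a term (7.4) with $b$ back arcs, assign the weight

$$(1+\eta)^tK^e\,\frac{\beta^{2|\omega|}}{\omega!}\,L^{2b}\prod_{B\text{ processed}}\big\|\psi^{B,\phi_B}_{\mu_B}\big\|^2\prod_{B\text{ pending}}Q_B(\phi_B).$$

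To bound $\mathbb E\Gamma_\omega^2$, use supremum bounds for the singletons and the back arcs, and independence for the pairs. By (7.5) and (7.6), $\mathbb EU^2$ is then at most the total weight of the complete terms. The initial term has weight $Q_{i_0}Q_{j_0}$. It remains to show that expanding a term never increases the total weight.

*One expansion.* Suppose that we expand $B$, and fix its out-degrees $\mu$. The factor $Q_B(\phi_B)$ is replaced by $\|\psi_\mu\|^2$, and the weight picks up factors from the new arcs. Summing over $\omega'$ with the factor $1/\omega'!$ is the same as summing over ordered lists of $|\mu|$ heads with the factor $1/\mu!$. We add the heads one at a time. There are two cases.

- A head $j$ in an unseen block multiplies the weight by $(1+\eta)\beta^2Q_j$.
- A head in a pending or processed block multiplies the weight by at most $KC_0\beta^2$, by (7.3). In a term that is not discarded, these blocks contain at most $2D+4$ vertices.

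Whatever the earlier heads were, summing over the next head therefore contributes a factor of at most

$$(1+\eta)\beta^2\sum_jQ_j+(2D+4)KC_0\beta^2\le(1+\eta)\theta^2\Psi_c(s)+2\delta KC_0\theta^2+o(1).$$

Choose $\delta>0$ so small that this is at most $s$ for large $n$. Summing over all the heads and then over $\mu$, we find that the factor $Q_B(\phi_B)$ is replaced by at most

$$\sum_\mu\frac{s^{|\mu|}}{\mu!}\|\psi_\mu\|^2=Q_B(\phi_B).$$

So the total weight does not increase, and $\mathbb EU^2\le Q_{i_0}Q_{j_0}$. This proves Proposition 8 and completes the proof of Theorem 3. ∎
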